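\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\SHI}{\ensuremath{\mathcal{SHI}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rf}{\mathsf{Ref}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Go}{\mathsf{Go}}
\newcommand{\Stop}{\mathsf{Stop}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\Leaf}{\mathsf{Leaf}}
\newcommand{\Root}{\mathsf{Root}}

\title{Absorption with Auxiliary Symbols:\\ Determinisation and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
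\maketitle

\begin{abstract}
Absorption rewrites a Description Logic terminology so that a tableau algorithm
needs fewer case splits to deal with its axioms. Horrocks and Tobies asked what
an optimal absorption is and how to compute one. We study this question for
concept satisfiability and for absorptions that may introduce auxiliary symbols.
Every \SHI{} terminology has an absorption whose only case splits concern
whether a node has a neighbour for a given role. If the roles are serial, no
split remains, at an exponential cost in size that we prove unavoidable. Without
seriality, it is undecidable whether a disjunction-free absorption exists,
already for \ALC{} with one role. Hence no absorption algorithm is optimal under
any criterion that ranks disjunction-free absorptions above all others. If
absorptions are instead compared by the concepts they refute without splitting
on an axiom, then an optimal one need not exist, its existence is undecidable,
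and every total absorption algorithm misses it for some terminology that has one.
\end{abstract}

\section{MOTIVATION}

A tableau algorithm for a Description Logic (DL) can take an axiom
$C\sqsubseteq D$ into account by asserting $\neg C\sqcup D$ at every node. This
costs one case split per axiom and node, which is too much for terminologies
(TBoxes) of realistic size. Implemented systems therefore first \emph{absorb}
the TBox. They rewrite it into rules, and apply a rule only at those nodes where
its trigger has been derived (\emph{lazy unfolding}).

Horrocks and Tobies~\cite{HT00} gave this technique a formal basis. They
observed that the number of unabsorbed axioms is a poor measure of quality,
since disjunctions can survive inside the absorbed ones. They closed by asking
for a suitable optimality criterion and for an algorithm that meets it.
Absorption has since been strengthened by triggers on roles~\cite{TH04}, by
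conjunctive triggers with auxiliary names~\cite{HW06,SGL14}, and by the clauses
of the hypertableau calculus~\cite{MSH09}. The choice between absorptions has
been approached with heuristics and planning~\cite{ZH06,WH08}. These methods do
not tell us how much branching can be removed in principle, or whether a program
can always find the best absorption.

In this paper we answer both questions for concept satisfiability, allowing
absorptions to use auxiliary concept names and subroles. We call an absorption
\emph{deterministic} if it contains no disjunction.

We first show that almost all branching on axioms can be removed. Every \SHI{}
TBox has an absorption with at most one binary disjunction per role, and this
disjunction is already satisfied at any node with a neighbour for that role
(Theorem~\ref{thm:det}). If the roles are serial, as in the modal logic
$\mathbf{KD}$, the absorption is deterministic. Its size is exponential, and this
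cannot be avoided (Theorem~\ref{thm:size}).

Our main result is that the remaining branching cannot be minimised effectively.
It is undecidable whether an \ALC{} TBox with one role, that is, a finite global
theory in the modal logic $\mathbf K$, has a deterministic absorption
(Theorem~\ref{thm:main}). This excludes an optimal algorithm for every criterion
that prefers deterministic absorptions to all others. We also consider a
semantic criterion, which compares the sets of concepts refuted without
splitting on an axiom. Under this criterion some \ALC{} TBoxes have no optimal
absorption, and it is undecidable which ones do. Moreover, every total
absorption algorithm leaves a necessary split in its output for some TBox that
has a deterministic absorption (Theorem~\ref{thm:alg}).

The closest earlier work is that of Kaminski and Cuenca Grau~\cite{KC15} on Horn
rewritings that preserve the consistency of all data sets. They give a
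sufficient condition for rewritability and, assuming
$\mathrm P\neq\mathrm{NP}$, prove undecidability in the presence of functional
roles. Without functional roles, the related problem of Datalog rewritability of
atomic queries is decidable, even for \SHI~\cite{BCLW14}. Our problem differs
because a concept, unlike a data set, can constrain the nodes that a rewriting
creates, or forbid them altogether. Haga et al.~\cite{HLMW20} show that finite
$\mathcal{EL}$ approximations, which have to preserve $\mathcal{EL}$
subsumptions, need not exist. Jung et al.~\cite{JPWZ19} study Horn definability
without auxiliary symbols. The propositional counterpart of a deterministic
absorption is a unit refutation complete compilation~\cite{dV94,BJMM12}.

Several of our tools are borrowed. Rules that record which types are impossible
go back to type elimination~\cite{Pra79} and canonical Datalog
programs~\cite{FV98}. Creating a successor in advance, through a new role, in
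order to test an existential restriction appears in~\cite{KC15}. Preservation
under products is due to Horn~\cite{Hor51}. The simulation of a machine by two
players who cannot see each other's inputs follows~\cite{PR79,PR90}. The step
that connects these tools to absorption is that such a game can be played in
the product of two models of a TBox.

\section{PRELIMINARIES}

We use the standard syntax and semantics of \ALC{} and of its extension \SHI{}
with inverse roles, role inclusions and transitive roles. A \emph{role} is a
role name or its inverse. The role axioms are regarded as part of the TBox, and
$\sqsubseteq^*$ is the role hierarchy they induce. A \emph{literal} is a concept
name or its negation. Concepts are in negation normal form, and ${\sim}C$ is the
negation normal form of $\neg C$. An empty conjunction is $\top$ and an empty
disjunction is $\bot$.

We reserve infinitely many \emph{auxiliary} concept and role names, which do not
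occur in TBoxes. A \emph{query} is a concept without auxiliary symbols.

Lazy unfolding relies on the fact that a node label may contain neither $A$ nor
$\neg A$. The following definition describes such labellings.

\begin{definition}[Partial Interpretation]
A \emph{partial interpretation} $\W$ consists of a non-empty set of nodes, a
binary relation $R^\W$ for each role name $R$, and two disjoint sets $A^\W$ and
$(\neg A)^\W$ for each concept name $A$. The relations must satisfy the role
axioms of the TBox under consideration. The extension $C^\W$ of a compound
concept is given by the usual clauses for
$\top,\bot,\sqcap,\sqcup,\exists,\forall$. We say that $\W$ \emph{realises}
$C$ if $C^\W\neq\emptyset$.
\end{definition}

Every ordinary interpretation is a partial interpretation.

\begin{definition}[Rule Set]
A \emph{trigger} is a concept built from literals and $\top$ using $\sqcap$ and
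$\exists$. A \emph{rule set} $\Hs$ is a finite set of \emph{rules}
$B\sqsubseteq D$, where $B$ is a trigger and the \emph{head} $D$ is any concept,
and of \emph{role rules} $S\sqsubseteq R$, where $S$ is an auxiliary role name.
It is \emph{deterministic} if $\sqcup$ does not occur in it. A partial
interpretation $\W$ is \emph{unfolded} for $\Hs$ if $B^\W\subseteq D^\W$ and
$S^\W\subseteq R^\W$ for all rules and role rules of $\Hs$.
\end{definition}

A tableau algorithm that is started on $C$, and adds the head of a rule wherever
the trigger is matched, searches for an unfolded partial interpretation that
realises $C$. Rules are not applied backwards: $A\sqsubseteq B$ does not put
$\neg A$ at a node labelled $\neg B$. We need two properties of deterministic
rule sets.

The \emph{product} $\W\times\W'$ has as nodes all pairs of a node of $\W$ and a
node of $\W'$. A literal or role holds in the product iff it holds in both
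components.

\begin{lemma}\label{lem:product}
If $D$ contains no disjunction, then
$D^\W\times D^{\W'}\subseteq D^{\W\times\W'}$. If $\W$ and $\W'$ are unfolded
for a deterministic rule set, then so is $\W\times\W'$.
\end{lemma}

\begin{proof}
The inclusion follows by induction on $D$, and the same induction gives equality
when $D$ is a trigger. So a pair that satisfies a trigger satisfies it, and
hence the head, in both components, and then satisfies the head in the product.
Inclusions between roles and transitivity hold componentwise.
\end{proof}

\begin{lemma}\label{lem:normal}
Every deterministic rule set can be converted, with a linear increase in size,
into one whose rules have the forms
\[
\top\sqsubseteq L,\quad L\sqcap L'\sqsubseteq L'',\quad L\sqsubseteq\bot,\quad
L\sqsubseteq\exists R.L',\quad L\sqsubseteq\forall R.L'
\]
for literals $L,L',L''$. When the new auxiliary names are forgotten, the two
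sets have the same unfolded partial interpretations.
\end{lemma}

\begin{proof}
For each subconcept of a trigger introduce a name that is implied by it, and for
each subconcept of a head a name that implies it. Then write
$\exists R.L\sqsubseteq L'$ as $L\sqsubseteq\forall R^-.L'$. The new rules imply
the old ones by induction. Conversely, they hold whenever the old ones do if
each new name is interpreted as its subconcept.
\end{proof}

One can further replace $L\sqcap L'\sqsubseteq L''$ by
$L\sqsubseteq\exists S.\top$ and $L'\sqsubseteq\forall S.\forall S^-.L''$, where
$S$ is a new role, to be interpreted as the identity on $L$. Given auxiliary
symbols and inverse roles, our deterministic rules thus reduce to rules
triggered by $\top$ or by a single literal, as in~\cite{HT00}.

\section{ABSORPTIONS}

An absorption that uses auxiliary symbols will not normally be equivalent to its
TBox. We ask instead that it excludes no model and gives no wrong answer.

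\begin{definition}[Absorption]\label{def:abs}
A rule set $\Hs$ is an \emph{absorption} of a TBox $\T$ if
\begin{itemize}
\item[(A1)] every model of $\T$ becomes unfolded for $\Hs$ when the auxiliary
symbols are suitably interpreted, and
\item[(A2)] every query realised in a partial interpretation that is unfolded
for $\Hs$ is satisfiable w.r.t.\ $\T$.
\end{itemize}
\end{definition}

A correct absorption $(\T_u,\T_g)$ in the sense of~\cite{HT00} is an absorption
in this sense, once each inclusion $C\sqsubseteq D$ expressed in $\T_g$ is
written as $\top\sqsubseteq{\sim}C\sqcup D$. Equivalence gives (A1). For (A2),
label each node with the concepts that it satisfies. The result is an unfolded
witness in the terminology of~\cite{HT00}, so a model of $\T$ stems from it. In
particular, every TBox has an absorption.

Not every TBox has a deterministic one. Consider
$A\sqsubseteq\exists R.\top\sqcup\exists S.\top$. Take one model with an
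instance of $A$ that has no $R$-successor, and another with an instance that has
no $S$-successor. Their product realises the unsatisfiable query
$A\sqcap\forall R.\bot\sqcap\forall S.\bot$. By Lemma~\ref{lem:product}, a
deterministic rule set that satisfies (A1) therefore violates (A2).

To compare absorptions that do contain disjunctions, we look at what they
achieve before any of these disjunctions is split.

\begin{definition}[Optimal Absorption]\label{def:opt}
Let $\Hs^-$ be obtained from $\Hs$ by replacing every outermost disjunction with
$\top$. Let $\Rf(\Hs)$ be the set of queries that are not realised in any
partial interpretation unfolded for $\Hs^-$. An absorption $\Hs$ of $\T$ is
\emph{optimal} if $\T$ has no absorption $\Hs'$ with
$\Rf(\Hs)\subsetneq\Rf(\Hs')$.
\end{definition}

Thus $\Rf(\Hs)$ contains the queries that can be refuted by splitting only their
own disjunctions. Whatever is unfolded for $\Hs$ is unfolded for $\Hs^-$, so by
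(A1) these queries are all unsatisfiable. If $\Hs$ is deterministic, then by (A2)
$\Rf(\Hs)$ contains every unsatisfiable query, and $\Hs$ is optimal.

\section{REMOVING NONDETERMINISM}

In the example above, the algorithm has to guess for which role a successor
exists. We now show that no other kind of guess is ever needed.

Write the concept axioms of a \SHI{} TBox $\T$ as $\top\sqsubseteq C_\T$. Let
$\cl$ be the least set that contains $C_\T$, is closed under subconcepts and
${\sim}$, and contains $\forall R.C$ whenever $\forall S.C\in\cl$,
$R\sqsubseteq^*S$ and $R$ is transitive. A role $R$ is \emph{quantified} if some
$\exists R.C$ belongs to $\cl$. We call $\T$ \emph{serial} if it entails
$\top\sqsubseteq\exists R.\top$ for every quantified role $R$.

\begin{theorem}\label{thm:det}
For every \SHI{} TBox $\T$ one can compute, in exponential time, an absorption
that is deterministic except for at most one rule
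$\top\sqsubseteq\exists R.\top\sqcup N_R$ for each quantified role $R$, where
$N_R$ is a conjunction of auxiliary names. If $\T$ is serial, the absorption is
deterministic. If $\T$ has no transitive roles, its size is $2^{O(|\T|)}$.
\end{theorem}

\begin{proof}
The \emph{type} of an element of a model of $\T$ is the set of concepts from
$\cl$ that it satisfies. Let $t,t'$ range over all such types. They can be listed
in exponential time, as satisfiability in \SHI{} is in
\textsc{ExpTime}~\cite{Tob01}. Write $t\to_Rt'$ if, for all $S$ with
$R\sqsubseteq^*S$,
\begin{itemize}
\item $\forall S.C\in t$ implies $C\in t'$, and also $\forall S.C\in t'$ if $S$
is transitive, and
\item $\forall S^-.C\in t'$ implies $C\in t$, and also $\forall S^-.C\in t$ if
$S$ is transitive.
\end{itemize}
The types at the ends of an $R$-edge of a model are related by $\to_R$. The
converse of $\to_R$ is $\to_{R^-}$, and $R\sqsubseteq^*S$ implies
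${\to_R}\subseteq{\to_S}$. If $R$ is transitive then so is $\to_R$, because a type
containing $\forall S.C$ with $R\sqsubseteq^*S$ also contains $\forall R.C$, and
likewise for the inverses.

We use an auxiliary name $X_t$, read as ``type $t$ is excluded'', for each type.
For each $E=\exists R.C$ in $\cl$ we use an auxiliary role $S_E$. The rules are
\[
\begin{array}{lll}
\text{(D1)}& L\sqsubseteq X_t & \text{for literals $L$ with ${\sim}L\in t$,}\\[2pt]
\text{(D2)}& \exists R.\bigsqcap\{X_{t'}\mid t\to_Rt'\}\sqsubseteq X_t
  & \text{if $R$ or $R^-$ occurs in $\T$,}\\[2pt]
\text{(D3)}& \exists R.\top\sqsubseteq\exists S_E.\top,\quad S_E\sqsubseteq R
  & \text{for $E=\exists R.C\in\cl$,}\\[2pt]
\text{(D4)}& \exists S_E.\bigsqcap\{X_{t'}\mid t\to_Rt',\,C\in t'\}\sqsubseteq X_t
  & \text{for $E=\exists R.C\in t$,}\\[2pt]
\text{(D5)}& \bigsqcap_tX_t\sqsubseteq\bot,\\[2pt]
\text{(D6)}& \top\sqsubseteq\exists R.\top\sqcup N_R & \text{for quantified $R$.}
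\end{array}
\]
Here $N_R$ is the conjunction of all $X_t$ such that $t$ contains some
$\exists R.C$. If $\T$ entails $\top\sqsubseteq\exists R.\top$, we omit the
disjunct $N_R$. The size bound holds because $|\cl|$ is linear in $|\T|$ without
transitive roles, and it is quadratic in general.

For (A1), take a model of $\T$. Interpret $X_t$ as the set of elements whose type
is not $t$. For $E=\exists R.C$, interpret $S_E$ as the set of $R$-edges $(d,e)$
such that $e$ satisfies $C$ if $d$ satisfies $E$. An element of type $t$ then
satisfies none of the triggers for $X_t$ in (D1), (D2) and (D4), and does not
satisfy the trigger of (D5). Every element with an $R$-successor has an
$S_E$-successor, and every element without one satisfies $N_R$. This gives (D3)
and (D6).

For (A2), let $\W$ be unfolded. Define an interpretation $\I$ on the pairs
$(x,t)$ with $x\notin X_t^\W$. By (D5), each node $x$ occurs in some pair. Put an
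$R$-edge from $(x,t)$ to $(y,t')$ iff $(x,y)\in R^\W$ and $t\to_Rt'$. By the
properties of $\to_R$, this respects inverses and satisfies the role axioms. A
concept name $A\in\cl$ holds at $(x,t)$ iff $A\in t$. Any other concept name
holds at $(x,t)$ iff it holds at $x$.

\medskip\noindent\textsc{Claim 1:} If $C\in t$, then $(x,t)\in C^\I$.

We use induction on $C$. Literals, Boolean operators and value restrictions are
immediate. Let $E=\exists R.C\in t$. As $x\notin X_t^\W$, (D6) gives $x$ an
$R$-successor. By (D3) it has an $S_E$-successor $y$, which is also an
$R$-successor. By (D4) there is $t'$ with $t\to_Rt'$, $C\in t'$ and
$y\notin X_{t'}^\W$. Then $(y,t')$ is the required successor.

\medskip\noindent\textsc{Claim 2:} If $C$ is a query and $x\in C^\W$, then every
pair $(x,t)$ of $\I$ is in $C^\I$.

For literals this follows from (D1) and the definition of $\I$. Every
$R$-successor of $(x,t)$ lies over an $R$-successor of $x$. Conversely, if $y$ is
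an $R$-successor of $x$, then some $(y,t')$ is an $R$-successor of $(x,t)$. This
follows from (D2), or from (D5) if the role does not occur in $\T$. The claim
follows by induction on $C$.

\medskip
Every type contains $C_\T$, so $\I$ is a model of $\T$ by Claim 1. By Claim 2 it
realises every query that $\W$ realises.
\end{proof}

The exponential size is not an artefact of this construction. The next proof
adapts the fooling set argument for set disjointness~\cite{KN97}, and needs no
assumption from complexity theory.

\begin{theorem}\label{thm:size}
There are serial \ALC{} TBoxes $\T_n$, with one role and $O(n)$ symbols, all of
whose deterministic absorptions have size $\Omega(2^n/n)$.
\end{theorem}

\begin{proof}
Let $\T_n$ contain $A_i\sqsubseteq\forall R.A_i$ and
$\neg A_i\sqsubseteq\forall R.\neg A_i$ for $1\le i\le n$, and
\[
\top\sqsubseteq\exists R.\top\sqcap\bigsqcup_i
\bigl((A_i\sqcap\neg B_i)\sqcup(\neg A_i\sqcap B_i)\bigr).
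\]
For $v\in\{0,1\}^n$ let $\beta_v$ be the conjunction of $B_i$-literals that
spells $v$. For $U\subseteq\{0,1\}^n$ let
$K_U=\bigsqcap_{v\in U}\exists R.\beta_v$, and let $\overline U$ be the complement
of $U$. The query $K_U$ forbids exactly the $A$-vectors in $U$. So
$K_U\sqcap K_V$ is satisfiable iff $U\cup V\neq\{0,1\}^n$.

Take a deterministic absorption in the form of Lemma~\ref{lem:normal}, and let
$N$ be the number of literals occurring in it or in $\T_n$. The \emph{label} of a
node is the set of these literals that it satisfies. For a set $\Theta$ of
literals, consider the nodes of unfolded partial interpretations that satisfy
$K_U$ and all of $\Theta$. By Lemma~\ref{lem:product} their labels are closed
under intersection. If there is such a node, let $m_U(\Theta)$ be the least of
these labels. The \emph{trace} of $U$ is the sequence
\[
\Theta_0=\emptyset,\quad\Theta_1=m_U(\Theta_0),\quad
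\Theta_2=m_{\overline U}(\Theta_1),\quad\Theta_3=m_U(\Theta_2),\quad\dots,
\]
continued for as long as it is defined. It is increasing.

Suppose that $\Theta_{j+1}=\Theta_j$ for some $j\ge1$. Then some instance of $K_U$
and some instance of $K_{\overline U}$ have the same label. Take the disjoint
union of their partial interpretations and identify the two nodes. Every rule in
normal form remains satisfied, and the result realises
$K_U\sqcap K_{\overline U}$, contrary to (A2). So the trace ends with some
$\Theta_l$, where $l\le N+1$. It is determined by $l$ and by the step, if any, at
which each literal enters. Hence there are at most $(N+2)^{N+1}$ traces.

Suppose that $U\neq V$ have the same trace, and say $V\not\subseteq U$. Then
$K_U\sqcap K_{\overline V}$ is satisfiable, so by (A1) it holds at a node $x$ of
an unfolded partial interpretation. If $x$ satisfies $\Theta_j$, then
$\Theta_{j+1}$ is defined and $x$ satisfies it. For even $j$ this follows from the
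trace of $U$, and for odd $j$ from the trace of $V$. The trace would never end,
which is impossible. Thus $(N+2)^{N+1}\ge2^{2^n}$, and $N=\Omega(2^n/n)$.
\end{proof}

\section{FROM GAMES TO TERMINOLOGIES}

It remains to ask when the disjunctions (D6) can be removed as well. In this
section we tie that question to a game. Two players form a team. In each round,
each player receives one bit and answers with a letter, without seeing the bits
of the other. The pair of answers determines whether play continues, ends
safely, or ends in defeat.

\begin{definition}[Game]
A \emph{game} $G$ consists of a finite alphabet $\Gamma$ with a start letter
$\iota$, a non-empty set $\delta(a,i)\subseteq\Gamma\setminus\{\iota\}$ for each
$a\in\Gamma$ and $i\in\{0,1\}$, and a partition of $\Gamma^2$ into sets $\Go$,
$\Stop$ and $\Bad$.

A \emph{strategy of depth} $k\le\infty$ is a map $f$ from the finite binary words
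of length at most $k$ to $\Gamma$ with $f(\varepsilon)=\iota$ and
$f(ui)\in\delta(f(u),i)$. A \emph{position} is a pair $(u,v)$ of binary words of
the same length. For strategies $f,g$, its \emph{outcome} is $(f(u),g(v))$, and it
is \emph{reached} if all its proper prefixes have outcomes in $\Go$.

The game is \emph{won} if there are strategies $f,g$ of infinite depth and a
number $m$ such that every reached position has length at most $m$ and an outcome
outside $\Bad$. It is \emph{lost within} $k<\infty$ steps if, for all strategies
$f,g$ of depth $k$, some reached position has its outcome in $\Bad$.
\end{definition}

\begin{lemma}\label{lem:machine}
From a deterministic Turing machine $M$ one can compute a game $G_M$ that is won
if $M$ accepts the empty input, and is lost within some number of steps if $M$
rejects it.
\end{lemma}

\begin{proof}
Let $c(t,i)$ be the content of tape cell $i\ge0$ at time $t$, including the state
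if the head is there. These contents come from a finite set $\Sigma$. Put
$c(t,-1)=\#\notin\Sigma$. There is a local rule $\rho$, with values in $\Sigma$,
such that
\[
c(t+1,i)=\rho\bigl(c(t,i-1),c(t,i),c(t,i+1)\bigr).
\]
We may assume that the head does not move in the first step, so $c(t,i)$ is the
blank $\Box$ whenever $i\ge\max(t,1)$. We may also assume that $M$ accepts or
rejects by producing a special content $\mathsf{acc}$ or $\mathsf{rej}$ in cell
$0$, at a time $K\ge1$. These contents occur in no other way, and nothing changes
afterwards.

A player whose first $1$ arrives after $i$ zeros has to report the history of
tape cell $i$. The letters are $\iota$, a final letter $\blacksquare$,
\emph{waiting letters} $\omega_r$, and \emph{windows} $(x,y,z,r,e)$. Here
$x\in\Sigma\cup\{\#\}$, $y,z\in\Sigma$, $r\in\mathbb Z_3$ and
$e\in\{\mathsf{new},\mathsf{old}\}$. We set
\begin{align*}
\delta(\iota,0)&=\{\omega_1\}, &
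\delta(\iota,1)&=\{(\#,c(0,0),\Box,0,\mathsf{new})\},\\
\delta(\omega_r,0)&=\{\omega_{r+1},\blacksquare\}, &
\delta(\omega_r,1)&=\{(x,\Box,\Box,r,\mathsf{new})\mid x\in\Sigma\}\cup\{\blacksquare\}.
\end{align*}
On either bit, $\blacksquare$ is followed only by $\blacksquare$. On either bit, a
window $(x,y,z,r,e)$ may be followed by any window
$(x',\rho(x,y,z),z',r,\mathsf{old})$ such that $x'=\#$ iff $x=\#$. It may also be
followed by $\blacksquare$, provided that $x\neq\#$ or $y=\mathsf{acc}$.

The partition is symmetric in the two letters. A pair is in $\Stop$ if both
letters are $\blacksquare$, or if one is waiting and the other is an old window.
It is in $\Bad$ in each of the following cases:
\begin{itemize}
\item exactly one letter is $\blacksquare$;
\item the letters are windows $(x,y,z,r,e)$ and $(x',y',z',r+1,e')$ with
$(y,z)\neq(x',y')$;
\item both letters are windows, and one has middle symbol $\mathsf{rej}$.
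\end{itemize}
All other pairs are in $\Go$.

The \emph{truthful} strategy $h$ maps $0^n$, for $n\ge1$, to $\omega_{n\bmod3}$.
It maps a word of length $t+1$ that begins with $0^i1$ to the window
\[
\bigl(c(t,i-1),c(t,i),c(t,i+1),i\bmod3,e\bigr),
\]
where $e=\mathsf{new}$ iff $i=t$.

Suppose that $M$ accepts at time $K$. Let both players follow $h$ up to length
$K+1$ and answer $\blacksquare$ afterwards. This is allowed because
$c(K,0)=\mathsf{acc}$. No position longer than $K+2$ is reached. If a reached
position shows windows for tape cells $i$ and $i'$, then $|i-i'|\le1$, since
otherwise a proper prefix would show an old window and a waiting letter. So the
second case of $\Bad$ compares only true windows of adjacent cells, and these
agree. The other two cases do not arise. The game is won.

Suppose that $M$ rejects at time $K$, and that strategies $f,g$ of depth $K+1$
reach no outcome in $\Bad$. Put $u_{t,i}=0^i10^{t-i}$ for $i\le t$, and
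$u_{t,t+1}=0^{t+1}$. We show by induction on $t\le K$ that $f$ and $g$ agree with
$h$ on $u_{t,0},\dots,u_{t,t+1}$. For $t=0$ there is no choice.

Let $t\ge1$, and consider the positions $(u_{t,i},u_{t,i+1})$ and
$(u_{t,i+1},u_{t,i})$ for $i\le t$. By induction, each non-empty proper prefix
shows two waiting letters, a new window and a waiting letter, or two windows. So
no proper prefix has an outcome in $\Stop$. As no outcome in $\Bad$ is reached,
all these positions are reached.

Neither player can answer $\blacksquare$ on $u_{t,0}$, because
$c(t-1,0)\neq\mathsf{acc}$. By the first case of $\Bad$ and induction on $i$,
neither answers $\blacksquare$ on any $u_{t,i}$. Now $\delta$ forces the answers to
be truthful, except possibly for those outer symbols of a window that stand for
one of the cells $0,\dots,t$. By the second case of $\Bad$, each such symbol equals
the middle symbol of the other player's window for that cell, so it is truthful
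too. This completes the induction. But then the reached position
$(u_{K,0},u_{K,1})$ falls under the third case of $\Bad$. Hence the game is lost
within $K+1$ steps.
\end{proof}

We now turn a game into a TBox. A strategy of the first player will be written
in rows of the square $\Gamma^2$, and a strategy of the second in columns. In the
product of two models, a row and a column meet in a single pair, which is the
outcome of a position.

\begin{definition}[TBox of a Game]
The \emph{states} of $G$ are the following subsets of $\Gamma^2$: the rows
$\row_a=\{a\}\times\Gamma$, the columns $\col_b=\Gamma\times\{b\}$, and the
\emph{points} $\{p\}$ with $p\notin\Stop$. For $i,j\in\{0,1\}$ put
\begin{align*}
\nxt_{ij}(\row_a)&=\{\row_{a'}\mid a'\in\delta(a,i)\},\\
\nxt_{ij}(\col_b)&=\{\col_{b'}\mid b'\in\delta(b,j)\}.
\end{align*}
Let $\nxt_{ij}(\{p\})$ be the set of all points if $p\in\Go$, and the set of all
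states if $p\in\Bad$. Take concept names $A$, $B_1$, $B_2$ and $P_p$ for
$p\in\Gamma^2$. For a state $s$ let
$[s]=A\sqcap\bigsqcap_{p\in s}P_p\sqcap\bigsqcap_{p\notin s}\neg P_p$.
The TBox $\T_G$ consists of
\[
\begin{array}{ll}
\text{(T1)}& A\sqsubseteq\bigsqcup_s[s],\\[2pt]
\text{(T2)}& [s]\sqsubseteq\exists R.\bigsqcup\{[s']\mid s'\in\nxt_{ij}(s)\}
  \quad\text{for all $s,i,j$,}\\[2pt]
\text{(T3)}& [\row_\iota]\sqsubseteq\forall R.(\neg B_1\sqcup A),\qquad
  [\col_\iota]\sqsubseteq\forall R.(\neg B_2\sqcup A).
\end{array}
\]
\end{definition}

Rows, columns and points are distinct because $|\Gamma|\ge2$. We call the instances
of $A$ \emph{active}. In a model of $\T_G$, every active element has exactly one
state and has an active successor. The following queries will be the difficult
ones:
\begin{align*}
\Leaf&=\forall R.\bot,\\
\Root&=A\sqcap P_{(\iota,\iota)}\sqcap\exists R.(B_1\sqcap\Leaf)
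  \sqcap\exists R.(B_2\sqcap\Leaf),\\
D_0&=\Leaf\sqcup\bigsqcup_{p\in\Stop}P_p,\qquad
D_{n+1}=D_0\sqcup\Bigl(\bigl(\bigsqcup_{p\in\Go}P_p\bigr)\sqcap\forall R.D_n\Bigr).
\end{align*}

\begin{lemma}\label{lem:unsat}
For all $n$, $\Root\sqcap D_n$ is unsatisfiable w.r.t.\ $\T_G$.
\end{lemma}

\begin{proof}
The state of an instance of $\Root$ contains $(\iota,\iota)$. By (T3) it is neither
$\row_\iota$ nor $\col_\iota$, since leaves are not active. So it is a point. An
element whose state is a point $\{p\}$ does not satisfy $D_0$. If it satisfies
$D_{n+1}$, then $p\in\Go$, and by (T2) some successor whose state is a point
satisfies $D_n$. By induction, no such element satisfies any $D_n$.
\end{proof}

A deterministic absorption is in difficulty when the only states left for a node
are $\row_\iota$ and $\col_\iota$, because it cannot tell which successors to
activate. If the game is lost, it can make sure that the point
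$\{(\iota,\iota)\}$ is available as a third choice.

For finite $k$, the deterministic rule set $\Hs_G^k$ uses auxiliary roles
$S_{ij}$ and auxiliary names $X_s$, $F_1$, $F_2$, $Y_f$, $Z_f$. Here $s$ ranges over
states, $f$ over strategies of depth $k$, and $(u,v)$ below over positions of
length $l\le k$. We write $\exists S_{u,v}$ for
$\exists S_{u_1v_1}.\cdots\exists S_{u_lv_l}$. The rules are
\[
\begin{array}{ll}
\text{(H1)}& P_p\sqsubseteq X_s\ \text{ for }p\notin s,\qquad
  \neg P_p\sqsubseteq X_s\ \text{ for }p\in s,\\[2pt]
\text{(H2)}& A\sqsubseteq\exists S_{ij}.A,\qquad S_{ij}\sqsubseteq R,\\[2pt]
\text{(H3)}& \exists S_{ij}.\bigsqcap\{X_{s'}\mid s'\in\nxt_{ij}(s)\}\sqsubseteq X_s,\\[2pt]
\text{(H4)}& A\sqcap\bigsqcap_sX_s\sqsubseteq\bot,\\[2pt]
\text{(H5)}& A\sqcap\bigsqcap_{s\neq\row_\iota}X_s\sqsubseteq\forall R.F_1,\qquad
  F_1\sqcap B_1\sqsubseteq A,\\[2pt]
& A\sqcap\bigsqcap_{s\neq\col_\iota}X_s\sqsubseteq\forall R.F_2,\qquad
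  F_2\sqcap B_2\sqsubseteq A,\\[2pt]
\text{(H6)}& \exists S_{u,v}.X_{\row_{f(u)}}\sqsubseteq Y_f,\qquad
  \bigsqcap_fY_f\sqsubseteq X_{\row_\iota},\\[2pt]
& \exists S_{u,v}.X_{\col_{f(v)}}\sqsubseteq Z_f,\qquad
  \bigsqcap_fZ_f\sqsubseteq X_{\col_\iota}.
\end{array}
\]
Rules (H6) express that each player's answers depend only on that player's bits.

\begin{lemma}\label{lem:sound}
For all $G$ and $k$, $\Hs_G^k$ satisfies (A1) for $\T_G$.
\end{lemma}

\begin{proof}
Take a model of $\T_G$, and interpret $X_s$ as the complement of $[s]$. For each
active $d$ with state $s$, use (T2) to choose a successor $\sigma_{ij}(d)$ with a
state in $\nxt_{ij}(s)$. Make the choice independent of $j$ if $s$ is a row, and
independent of $i$ if $s$ is a column. Interpret $S_{ij}$ as the graph of
$\sigma_{ij}$. Then (H1)--(H4) hold.

Interpret $F_1$ and $F_2$ as the sets of successors of elements with state
$\row_\iota$ and $\col_\iota$, respectively. Then (H5) follows from (T1) and (T3).

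Interpret each $Y_f$ and $Z_f$ as the union of its triggers. Let $d$ have state
$\row_\iota$. By induction on the length of $(u,v)$, the path from $d$ along
$S_{u,v}$ ends in a unique element, which depends only on $u$ and whose state is a
row. Call this row $\row_{f(u)}$. Then $f$ is a strategy of depth $k$, and $d$ is
not in $Y_f$. This proves the first line of (H6), and the second is symmetric.
\end{proof}

Now let $\W$ be unfolded for $\Hs_G^k$. A state $s$ is \emph{open} at a node $x$ if
$x\notin X_s^\W$. A set $s\subseteq\Gamma^2$ \emph{fits} $x$ if $x\in P_p^\W$ implies
$p\in s$, and $x\in(\neg P_p)^\W$ implies $p\notin s$. By (H1), open states fit. Using
(H2), fix an active $S_{ij}$-successor $\tau_{ij}(x)$ of each active node $x$. Let
$\tau_{u,v}(x)$ be the node reached by following these successors along the
position $(u,v)$.

\begin{lemma}\label{lem:extract}
If $\row_\iota$ and $\col_\iota$ are open at an active node $x$, then there are
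strategies $f,g$ of depth $k$ such that $\{(f(u),g(v))\}$ fits $\tau_{u,v}(x)$ for
every position $(u,v)$ of length at most $k$.
\end{lemma}

\begin{proof}
By (H6) there are $f$ and $g$ with $x\notin Y_f^\W$ and $x\notin Z_g^\W$. Hence
$\row_{f(u)}$ and $\col_{g(v)}$ are both open at $\tau_{u,v}(x)$. If two sets fit a
node, so does their intersection.
\end{proof}

\begin{lemma}\label{lem:lost}
If $G$ is lost within $k$ steps, then $\Hs_G^k$ is a deterministic absorption of
$\T_G$.
\end{lemma}

\begin{proof}
Only (A2) remains. Let $\W$ be unfolded. An \emph{escape} from $(x,p)$ is an
$R$-path $x=x_0,\dots,x_l$ of active nodes, together with pairs $p=p_0,\dots,p_l$,
such that each $\{p_r\}$ fits $x_r$, $p_l\in\Bad$, and $p_r\in\Go$ for $r<l$. Let
$\Omega$ be the set of pairs $(x,s)$, with $x$ active, for which one of the
following holds:
\begin{itemize}
\item[(i)] $s$ is open at $x$ and $s\notin\{\row_\iota,\col_\iota\}$;
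\item[(ii)] $s$ is the only state open at $x$;
\item[(iii)] $s=\{p\}$ and there is an escape from $(x,p)$.
\end{itemize}
In each case $s$ fits $x$.

Every active node $x$ occurs in $\Omega$. Indeed, by (H4) some state is open at $x$.
If neither (i) nor (ii) applies, the open states are exactly $\row_\iota$ and
$\col_\iota$. Take $f,g$ from Lemma~\ref{lem:extract}. Since the game is lost within
$k$ steps, they reach a position with an outcome in $\Bad$. The prefixes of this
position give an escape from $(x,(\iota,\iota))$.

Define $\I$ on $\Omega$ together with one pair $(x,*)$ for each inactive $x$. Two
pairs are joined by a role iff their nodes are joined by it in $\W$. For
$(x,s)\in\Omega$, let $P_p$ hold iff $p\in s$. In all other cases, let a concept name
hold at a pair iff it holds at its node. Every literal true at a node is true at
all pairs over it, and there is a pair over every node. By induction, every query
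true at a node is true at all pairs over it.

It remains to show that $\I\models\T_G$. The active elements of $\I$ are the pairs
$(x,s)\in\Omega$, and such a pair has state $s$. This gives (T1). For (T2), let
$(x,s)\in\Omega$ and fix $i,j$.
\begin{itemize}
\item If $s=\{p\}$ with $p\in\Bad$, any pair over $\tau_{ij}(x)$ is a suitable
successor.
\item If $s=\{p\}$ with $p\in\Go$ and (iii) holds, take $(x_1,\{p_1\})$ from the
escape. It also satisfies (iii).
\item In all other cases $s$ is open at $x$. By (H3), some $s'\in\nxt_{ij}(s)$ is open
at $\tau_{ij}(x)$. It is neither $\row_\iota$ nor $\col_\iota$, because $\delta$ never
produces $\iota$. So $(\tau_{ij}(x),s')$ satisfies (i).
\end{itemize}
For (T3), a pair $(x,\row_\iota)$ can be in $\Omega$ only by (ii). Then (H5) makes
every successor of $x$ in $B_1$ active. The case of $\col_\iota$ is symmetric.
\end{proof}

We turn to games that are won. A strategy $f$ of infinite depth gives a model $\I_f$
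of $\T_G$. Its elements are the binary words and one further element $\ell$. Its
edges lead from each word $u$ to $u0$ and $u1$, and from $\varepsilon$ to $\ell$. A
word $u$ has state $\row_{f(u)}$, while $\ell$ satisfies neither $A$ nor any $P_p$.
Finally, $B_1=\{0\}$ and $B_2=\{\ell\}$. The model $\J_g$ is defined in the same way,
with states $\col_{g(v)}$, $B_1=\{\ell\}$ and $B_2=\{0\}$.

\begin{lemma}\label{lem:won}
Let $f,g,m$ show that $G$ is won. There are \ALC{} queries $C_1$ and $C_2$, true at
$\varepsilon$ in $\I_f$ and $\J_g$ respectively, such that for all $\W,\W'$
\[
C_1^\W\times C_2^{\W'}\subseteq(\Root\sqcap D_m)^{\W\times\W'}.
\]
In particular, $\Root\sqcap D_m\notin\Rf(\Hs)$ for every absorption $\Hs$ of $\T_G$.
\end{lemma}

\begin{proof}
Put $E_u=[\row_{f(u)}]$ for $|u|=m$, and
$E_u=[\row_{f(u)}]\sqcap\forall R.(\Leaf\sqcup E_{u0}\sqcup E_{u1})$ for $|u|<m$. Define
$E'_v$ in the same way from the columns of $g$. Let
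\[
C_1=E_\varepsilon\sqcap\exists R.B_1\sqcap\exists R.(B_2\sqcap\Leaf),\qquad
C_2=E'_\varepsilon\sqcap\exists R.B_2\sqcap\exists R.(B_1\sqcap\Leaf).
\]
A node of a product is a leaf as soon as one component is. So every pair in
$C_1^\W\times C_2^{\W'}$ satisfies $\Root$.

We show by downward induction that, for a reached position $(u,v)$, every pair in
$E_u^\W\times(E'_v)^{\W'}$ satisfies $D_{m-|u|}$. Such a pair satisfies $P_p$, where $p$
is the outcome of $(u,v)$. If $p\in\Stop$ we are done. Otherwise $p\in\Go$, so the
positions $(ui,vj)$ are reached and $|u|<m$. Each successor of the pair is a leaf or
lies in some $E_{ui}^\W\times(E'_{vj})^{\W'}$, and so satisfies $D_{m-|u|-1}$.

For the last statement, apply (A1) to $\I_f$ and $\J_g$, and then apply
Lemma~\ref{lem:product} to $\Hs^-$.
\end{proof}

A won game thus excludes deterministic absorptions. To exclude optimal ones, we let
the players attach a \emph{mark} to each answer. The game $G^+$ has the letters
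$\iota$ and $(a,c)$, for $a\in\Gamma\setminus\{\iota\}$ and marks $c\in\{0,1\}$. Its moves
are
\[
\delta^+(\iota,i)=\delta(\iota,i)\times\{i\},\qquad
\delta^+((a,c),i)=\delta(a,i)\times\{0,1\},
\]
and its partition ignores the marks. If $G$ is won, or lost within $k$ steps, then so
is $G^+$. In the next proof, a query can be refuted without a split when two
sequences of marks differ. No single rule set can compare sequences of every length.

\begin{lemma}\label{lem:noopt}
If $G$ is won, then $\T_{G^+}$ has no optimal absorption.
\end{lemma}

\begin{proof}
Let $f,g,m$ show that $G$ is won. All concepts below refer to $G^+$. Let $Q_{cd}$ be
the disjunction of the names $P_{(a,b)}$ in which $a$ has mark $c$ and $b$ has mark
$d$. Write $\forall R^l$ for $l$ nested value restrictions. For $w,w'\in\{0,1\}^n$ put
\begin{align*}
V_{w,j}&=Q_{0j}\sqcap\bigsqcap_{l=1}^n\forall R^l.Q_{w_lj},\\
C_{w,w'}&=\Root\sqcap D_m\sqcap
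\forall R.(\Leaf\sqcup Q_{10}\sqcup Q_{11}\sqcup V_{w,0}\sqcup V_{w',1}).
\end{align*}

\noindent\textsc{Claim 1:} If $w\neq w'$, then $C_{w,w'}\in\Rf(\Hs_{G^+}^{n+1})$.

Let $x\in C_{w,w'}^\W$, where $\W$ is unfolded for $\Hs_{G^+}^{n+1}$. We first show by
induction on $r$ that no point is open at an active node satisfying $D_r$. Such a node
is not a leaf, by (H2). So it satisfies some $P_p$, where either $p\in\Stop$, or
$p\in\Go$, $r>0$ and all successors satisfy $D_{r-1}$. Rule (H1) excludes every point
other than $\{p\}$. In the first case $\{p\}$ is not a state. In the second it is
excluded by (H3) and the induction hypothesis.

As $x$ satisfies $D_m$ and $P_{(\iota,\iota)}$, only $\row_\iota$ and $\col_\iota$ can be
open at $x$. If one of them were not open, (H5) would make one of the leaves required
by $\Root$ active, contrary to (H2). So Lemma~\ref{lem:extract} applies, and gives
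strategies $f',g'$.

The letter $f'(0)$ has mark $0$, and $g'(j)$ has mark $j$. Hence $Q_{0j}$ is the only
concept $Q_{cd}$ that can hold at $\tau_{0j}(x)$. This node is not a leaf. It follows
that $\tau_{00}(x)$ satisfies $V_{w,0}$ and $\tau_{01}(x)$ satisfies $V_{w',1}$. For
$1\le l\le n$, consider $\tau_{u,v}(x)$ with $u=0^{l+1}$. Taking $v=0^{l+1}$ shows that
$f'(u)$ has mark $w_l$. Taking $v=10^l$ shows that it has mark $w'_l$. So $w=w'$.

\medskip\noindent\textsc{Claim 2:} For every absorption $\Hs$ of $\T_{G^+}$ there are
$w\neq w'$ of the same length with $C_{w,w'}\notin\Rf(\Hs)$.

Obtain $f_w$ from $f$ by giving mark $0$ to the answer on $0$, mark $w_{|u|}$ to the
answer on $0u$ for $1\le|u|\le n$, and mark $1$ to the answers on all other non-empty
words. Obtain $g^+$ from $g$ by giving mark $j$ to the answers on words that begin with
$j$. Use (A1) to make $\I_{f_w}$ and $\J_{g^+}$ unfolded for $\Hs$, and let $\W_w$ be
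their product. By Lemma~\ref{lem:product}, it is unfolded for $\Hs^-$. By
Lemma~\ref{lem:won}, its node $x_w=(\varepsilon,\varepsilon)$ satisfies
$\Root\sqcap D_m$. The $R$-successors of $x_w$ are leaves, the nodes $(1,j)$, which
satisfy $Q_{1j}$, and the nodes $(0,j)$, which satisfy $V_{w,j}$. Let $y_w$ be the node
$(0,1)$.

Let $\Phi$ be the set of subconcepts of $\Hs^-$ and of $\Root\sqcap D_m$. We may assume
that all role names other than $R$ and those of $\Hs$ are empty. For each $w$, record
the members of $\Phi$ true at $x_w$, those true at $y_w$, and the roles, including
inverses, that lead from $x_w$ to $y_w$. The number of possible records does not depend
on $n$. So for large $n$ two words $w\neq w'$ have the same record.

In the disjoint union of $\W_w$ and $\W_{w'}$, replace every edge between $x_w$ and
$y_w$ by the corresponding edge between $x_w$ and $y_{w'}$. Likewise, replace every edge
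between $x_{w'}$ and $y_{w'}$ by one between $x_{w'}$ and $y_w$. Each neighbour that a
node loses is replaced, for the same roles, by one that satisfied the same members of
$\Phi$. By induction, the extension of every member of $\Phi$ is unchanged. The role
rules are preserved too. So the result is unfolded for $\Hs^-$, and $x_w$ still
satisfies $\Root\sqcap D_m$. Nothing has changed along the $R$-paths that start in the
successors of $x_w$. As $y_{w'}$ has taken the place of $y_w$, the node $x_w$ satisfies
$C_{w,w'}$.

\medskip
Given an absorption $\Hs$, take $w,w'$ from Claim 2, and let $n$ be their length. Let
$\Hs'=\Hs\cup\Hs_{G^+}^{n+1}$, with the auxiliary symbols of the two sets renamed apart.
It satisfies (A1) because both parts do, by Lemma~\ref{lem:sound}. It satisfies (A2)
because $\Hs$ does. By Claim 1, $\Rf(\Hs')$ contains $C_{w,w'}$ in addition to all of
$\Rf(\Hs)$. So $\Hs$ is not optimal.
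\end{proof}

\section{OPTIMAL ABSORPTIONS}

We can now state the main result.

\begin{theorem}\label{thm:main}
From a deterministic Turing machine $M$ one can compute an \ALC{} TBox $\T_M$, with one
role and no nested role restrictions, such that
\begin{enumerate}
\item if $M$ rejects the empty input, then $\T_M$ has a deterministic absorption;
\item if $M$ accepts the empty input, then $\T_M$ has no optimal absorption.
\end{enumerate}
For such TBoxes, the existence of a deterministic absorption and the existence of an
optimal absorption are therefore both undecidable.
\end{theorem}

\begin{proof}
Let $\T_M=\T_{G_M^+}$, and apply Lemmas~\ref{lem:machine}, \ref{lem:lost}
and~\ref{lem:noopt}. Deterministic absorptions are optimal, so a decision procedure for
either property would give a decidable set containing all rejecting machines and no
accepting one. No such set exists~\cite{Rog67}.
\end{proof}

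Consider any criterion that ranks deterministic absorptions above all others. An
absorption algorithm that was optimal for it would decide whether a deterministic
absorption exists, since we could inspect its output. So there is no such algorithm.
One might still hope for an algorithm whose output may contain disjunctions, but never
needs them when they are avoidable. To exclude this we use one more lemma.

\begin{lemma}\label{lem:decide}
Given a game $G$ and a rule set $\Hs$, it is decidable whether
$\Root\sqcap D_n\in\Rf(\Hs)$ for all $n$.
\end{lemma}

\begin{proof}
Let $D_\infty$ be the least fixed point of
$Z\mapsto D_0\sqcup((\bigsqcup_{p\in\Go}P_p)\sqcap\forall R.Z)$. Treat each negative
literal as a separate unary predicate, disjoint from the positive one. Then being
unfolded for $\Hs^-$ and realising $\Root\sqcap D_\infty$ is expressed by a sentence of
guarded fixed point logic. Satisfiability of such sentences is decidable~\cite{GW99}.
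Each $D_n$ implies $D_\infty$. So it suffices to show that, if the sentence has a model
$\W$, then some $\Root\sqcap D_n$ is outside $\Rf(\Hs)$.

At each node of $\W$, choose one witness for each existential subconcept of $\Hs^-$ or
$\Root$ that holds there. Let $\W'$ consist of the finite paths that start in a fixed
instance of $\Root\sqcap D_\infty$ and follow chosen witnesses. A path has the literals
of its last node. It is joined to a one-step extension by the roles, including inverses,
that join their last nodes.

The map to the last node is a homomorphism, so triggers transfer from $\W'$ to $\W$. By
induction, the heads of $\Hs^-$, $\Root$ and $D_0$ transfer from $\W$ to $\W'$. So does
$D_\infty$, by induction on its stages. Hence $\W'$ is unfolded for $\Hs^-$ and realises
$\Root\sqcap D_\infty$. As $\W'$ is finitely branching, $D_\infty$ is the union of the
$D_n$ there.
\end{proof}

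\begin{theorem}\label{thm:alg}
Take any algorithm that returns an absorption for every \ALC{} TBox with one role. There
is such a TBox that has a deterministic absorption, but for which the returned
absorption $\Hs$ leaves an unsatisfiable query outside $\Rf(\Hs)$. In particular, $\Hs$
is not optimal.
\end{theorem}

\begin{proof}
Let $\Hs_M$ be the output on $\T_M$. Consider the set of machines $M$ such that
$\Rf(\Hs_M)$ contains all the queries $\Root\sqcap D_n$ of $G_M^+$. It is decidable by
Lemma~\ref{lem:decide}, and it contains no accepting machine by Lemma~\ref{lem:won}. So it
omits some rejecting machine $M$. By Theorem~\ref{thm:main}, $\T_M$ has a deterministic
absorption. By Lemma~\ref{lem:unsat}, the query missed by $\Hs_M$ is unsatisfiable.
\end{proof}

The undecidability of deterministic absorption does not depend on (A1) or on the use of
subroles. Suppose we ask only that lazy unfolding give the right answer on every \ALC{}
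query.

If $M$ accepts, then by Lemmas~\ref{lem:unsat} and~\ref{lem:won} no class of partial
interpretations that is closed under binary products realises exactly the satisfiable
\ALC{} queries. This excludes every first-order Horn theory over the literals, even with
equality and with auxiliary predicates of any arity.

If $M$ rejects, auxiliary concept names suffice. In the absorption of
Lemma~\ref{lem:lost}, drop the role rules and replace each $\exists S_{ij}.C$ with
$\exists R.(M_{ij}\sqcap C)$, for new names $M_{ij}$. Condition (A2) is retained, because
$S_{ij}$ can be recovered as the set of $R$-edges into $M_{ij}$. Conversely, take a model
expanded as in Lemma~\ref{lem:sound}, and make five copies $(d,*)$ and $(d,ij)$ of each
element $d$. Let $M_{ij}$ hold exactly at the copies $(d,ij)$. Give each copy of $d$ an
$R$-edge to $(e,*)$ for every $R$-successor $e$ of $d$ and, if $d$ is active, to each
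$(\sigma_{ij}(d),ij)$. The result is unfolded for the new rules and realises the same
\ALC{} queries.

The results have three limits. First, they compare absorptions that may use auxiliary
symbols. They do not settle the corresponding problems within the narrower,
equivalence-preserving format of~\cite{HT00}. Second, they concern branching on axioms
and not running time. The absorptions of Theorem~\ref{thm:det} are large, and they create
nodes at which the disjunctions of a query may have to be split again. Third, our hard
queries contain disjunctions of their own, and we do not know whether the negative
results persist for disjunction-free \ALC{} queries.

For the design of reasoners, Theorem~\ref{thm:alg} shows that every absorption procedure
for \ALC{} will sometimes leave avoidable branching in place. Theorem~\ref{thm:det} shows
that this branching can always be confined to the existence of neighbours. A natural next
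step is to find classes of practical terminologies for which it can be so confined with
polynomially many rules.

\end{document}
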